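# Age of Information With $k$-Wise Independent Updates in Multi-Hop Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a line of $n$ caches whose links are independent renewal processes with a common non-arithmetic inter-update time $Y$, the long-term expected age is $n\mathbb E[Y^2]/(2\mathbb E[Y])$. We ask how far the independence assumption can be weakened. Suppose that $Y$ has an absolutely continuous component and bounded mean residual life. We show that the smallest expected age under $k$-wise independent links is $n^{1-1/k}$, up to a factor polylogarithmic in $n$, uniformly in $k$. The age can therefore be $o(n)$ even for $k$ of order $\log n/\log\log n$. Conversely, the additive formula is asymptotically exact whenever $k/\log n\to\infty$. This determines the independence that the formula needs to within a factor of about $\log\log n$.

## I. Introduction

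Caches that relay time-sensitive data are commonly evaluated by the age of information, the time since their freshest packet left the source. Kaswan and Ulukus [1] showed that, in a tree with non-arithmetic renewal updates, each link between the source and a user adds $\mathbb E[Y^2]/(2\mathbb E[Y])$ to the long-term expected age. Their result removes the Poisson assumption but keeps mutual independence of the links.

In this work, we study how much of that independence is needed. Since the formula has one term per link, one might expect independence of every pair, or every few links, to suffice. However, the term of a link is evaluated at a random time determined by all links downstream of it, and [1, Lemma 1] needs the link to be independent of this time.

To see what to expect, suppose that every $k$ links are independent and have unit rate. Then $k$ consecutive links fire in order, within a short time $\delta$, at a rate of about $\delta^{k-1}$. A packet that spends time $\delta$ per hop can thus be launched only about once every $\delta^{-(k-1)}$ time units. Balancing this wait against the travel time $n\delta$ suggests an age of at least $n^{1-1/k}$. The difficulty is to attain this value: fast packets must cross all $n$ links, while the complete histories of any $k$ links remain exactly independent.

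The closest earlier works are the following. Yates [2] represents the stationary age in a line of renewal samplers as an independent sum. Version age under renewal updates is treated in [3] for trees and fully connected networks, and in [4] for rings. General Poisson networks are related to first passage percolation in [5]. These works assume mutually independent links. Benjamini, Gurel-Gurevich and Peled [6] show that $k$-wise independent sites can percolate at any positive density. We borrow from them the step from $k$-wise to $(2k+1)$-wise independence and the use of linear programming duality. Our setting requires independence of $k$ entire processes rather than $k$ sites, and we seek the exact exponent.

In this paper, we prove the following for a line with a common inter-update law. Under the regularity condition of Section II, there are $k$-wise independent links with expected age $O(n^{1-1/k}\log^{82}n)$. If merely every $k$ consecutive links are independent, the long-term expected age is $\Omega(n^{1-1/k})$, and for $k\ge\log n$ the additive formula has relative error $O(\sqrt{(\log n)/k})$. The construction is an existence result, and we do not optimize its power of the logarithm.

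## II. Model and Notations

Node $0$ is the source, and link $i$ joins node $i-1$ to node $i$, for $1\le i\le n$, where $n\ge2$. Each link is an ordinary renewal process started at time $0$. Its inter-update time $Y>0$ has distribution $F$ and finite mean $\mu$. Let $\psi_i(t)$ be the last update time of link $i$ in $[0,t]$, or $0$ if there is none. The age at node $n$ is
$$X_n(t)=t-\psi_1(\psi_2(\cdots\psi_n(t)\cdots)).\tag{1}$$
The links are *$k$-wise independent* if any $k$ of them, as processes on $[0,\infty)$, are mutually independent.

We call $F$ *regular* if it has an absolutely continuous component and $\mathbb E[Y-x\mid Y>x]\le R<\infty$ whenever $x\ge 0$ and $\mathbb P(Y>x)>0$. This covers the exponential law and the Rayleigh, chi-square, Beta and uniform laws used in [1]. For regular $F$, given the past of a link, its next update comes within time $2R$ with probability at least $1/2$. Hence
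$$\mathbb P\big(\text{link } i\text{ has no update in }(t,t+y]\big)\le2^{-\lfloor y/(2R)\rfloor}.\tag{2}$$

We write $\bar a=\mathbb E[Y^2]/(2\mu)$, and $\chi$ denotes an indicator. Logarithms are to base $2$. The constant $C_F$ and the constants in $O(\cdot)$ depend only on $F$.

## III. Age With $k$ Consecutive Independent Links

### A. Lower Bound

**Theorem 1.** *Let $F$ be non-arithmetic and $1\le k\le n$. If every $k$ consecutive links are independent, then*
$$\liminf_{t\to\infty}\mathbb E[X_n(t)]\ge\frac{\mu}{14}\,n^{1-1/k}.$$

**Proof:** If $X_n(t)\le x<t$, the links have updates at times $t-x\le T_1\le\dots\le T_n\le t$. Take $m=\lfloor n/k\rfloor$ disjoint blocks of $k$ consecutive links. In at least half of the blocks, these times span at most $2x/m\le4kx/n$.

Within a block, the expected number of such ordered $k$-tuples of updates is given by the product of the renewal measures. By Blackwell's theorem, its limit is at most $x(4kx/n)^{k-1}/((k-1)!\,\mu^k)$. Markov's inequality and $k^{k-1}/(k-1)!\le e^{k-1}$ give
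$$\limsup_{t\to\infty}\mathbb P(X_n(t)\le x)\le\frac{2x}{\mu}\Big(\frac{4ex}{n\mu}\Big)^{k-1}.$$
For $x=\mu n^{1-1/k}/(4e)$ the right side is $1/(2e)$. Finally, $(1-\frac1{2e})\frac1{4e}>\frac1{14}$. ∎

### B. Recovering the Additive Formula

The next proof uses the argument behind the Erdős–Rényi law of large numbers [7].

**Theorem 2.** *Let $F$ be regular and $\log n\le k\le n$. If every $k$ consecutive links are independent, then*
$$\limsup_{t\to\infty}\big|\mathbb E[X_n(t)]-n\bar a\big|\le C_F\,n\sqrt{(\log n)/k}.$$

**Proof:** If $X_n(t)>ny$, some link has no update in one of the $2n$ consecutive intervals of length $y/2$ preceding $t$. By (2) and a union bound, $\sup_t\mathbb E[X_n(t)^2]=O(n^4)$. In particular, we may assume that $n$ is large.

Split the line into $m=\lceil n/k\rceil$ blocks of $k_j\le k$ consecutive links. Let $B_j(s)$ be the age (1) computed for block $j$ alone at time $s$. As $s\to\infty$, $s-\psi_i(s)$ converges in law to a variable with density $(1-F)/\mu$, which has mean $\bar a$ and an exponential tail. Conditioning successively on the downstream links of the block shows that $B_j(s)$ converges in law to a sum of $k_j$ independent such variables. By Bernstein's inequality, there is $x=O(\sqrt{k\log n})$ such that
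$$\mathbb P(|B_j(s)-k_j\bar a|\ge x)\le n^{-10}$$
for all $j$ and all large $s$.

Apply this at $s=t,t-1,\dots,t-n^2$. Since $s-B_j(s)$ is non-decreasing, with probability at least $1-2n^{-7}$ we have $|B_j(s)-k_j\bar a|\le x+1$ for all $j$ and all $s\in[t-n^2,t]$. As $n\bar a+m(x+1)\le n^2$, every evaluation time in (1) then lies in this interval. Thus $|X_n(t)-n\bar a|\le m(x+1)$, which is of the claimed order. By the Cauchy–Schwarz inequality, the complementary event contributes $O(1)$. ∎

## IV. Age With $k$-Wise Independent Links

Our main result shows that the exponent in Theorem 1 cannot be raised even if every set of $k$ links is independent.

**Theorem 3.** *Let $F$ be regular and $1\le k\le n$. There exist $k$-wise independent renewal links with inter-update law $F$ such that*
$$\sup_{t\ge0}\mathbb E[X_n(t)]\le C_F\,n^{1-1/k}(\log n)^{82}.$$

We first solve a discrete problem, in which rows stand for links and columns for time slots. We plant a fast route and cancel its effect on every $k$ rows, allowing the density a very small negative part. We then remove the negative part and embed the result in renewal processes.

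Let $p$ be the least power of two with $p\ge(\log n)^4$, and let $\Lambda$ be the greatest power of two with $\Lambda\le n^{1/k}$. Put
$$q=\Lambda/p^{20},\qquad \lambda=qp^2,\qquad \Gamma=qp^9,\qquad N_\ell=q\Lambda^{\ell-1}.$$
In Subsections A–C we assume that $n$ exceeds a large absolute constant and that $q\ge2$. Then $k\le\log n$, and $N_\ell\le n$ for $\ell\le k$.

### A. Boards and Routes

A *board* of size $N$, a power of two, is the set of cells $(i,s)$ with $0\le i,s<N$. Let $d(i,j)$ be the length of the shortest dyadic interval of integers containing $i$ and $j$. A *route* is a map $\tau$ from rows to columns such that
$$d(\tau(i),\tau(j))\le d(i,j)\quad\text{for all }i,j.$$

To draw a *random route*, attach an independent fair bit to each proper dyadic interval of rows. The binary digit of weight $2^h$ in $\tau(i)$ is the bit of the interval of length $2^h$ containing $i$. This is in the spirit of the unpredictable paths of [8]. Let $\rho(T)$ be the probability that the graph of $\tau$ contains the set of cells $T$.

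**Lemma 1.** *On a board of size $L=2^H\geq 2$, for every cell $c$ and $0<y\le1/H$,*
$$\sum_{T\ni c}y^{|T|}\rho(T)^2\le3y/L^2.$$

**Proof:** Let $\nu(I)$ be the number of proper dyadic intervals meeting a set of rows $I$. The restriction of $\tau$ to $I$ is uniform over $2^{\nu(I)}$ values. If $I$ contains the row $i$ of $c$, a fraction $1/L$ of these values pass through $c$. So the sum equals $L^{-1}\sum_{I\ni i}y^{|I|}2^{-\nu(I)}$.

On a board of size $2^h$, let $a_h$ be the sum of $y^{|I|}2^{-\nu(I)}$ over non-empty $I$, and let $b_h$ be the sum over $I$ containing a given row. Splitting the rows into two halves gives
$$a_0=b_0=y,\qquad a_{h+1}=a_h+\tfrac14a_h^2,\qquad b_{h+1}=\tfrac12b_h\big(1+\tfrac12a_h\big).$$
By induction, $a_h\le y+hy^2\le2y$ for $h\le H$. Hence $b_H\le y(1+y)^H/L\le3y/L$. ∎

Now let $q\le N\le n$, and cut each row into *frames* of $q$ consecutive cells. A *configuration* $\omega$ marks one cell in each frame, and $\omega_S$ is its restriction to a set of rows $S$. Let $\mathcal R$ be the set of configurations in which all cells of some route are marked. Until Subsection D, expectations, norms and densities of functions of $\omega$ refer to the uniform distribution.

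Put $\phi_c=q\chi_{\{c\text{ is marked}\}}-1$ and $\phi_A=\prod_{c\in A}\phi_c$. An *expansion* is a sum $\sum_Ac_A\phi_A$ over sets $A$ with at most one cell in each frame. A function may have several expansions. Conditioning on $\omega_S$ keeps exactly the terms whose rows all lie in $S$.

Let $r(A)$ be the number of rows meeting $A$, and let $\sigma(A)=|A|-r(A)$. For $0<z\le1$, the *weights* of an expansion are
$$w_z(A)=z^{r(A)}\lambda^{\sigma(A)}c_A^2\,\chi_{\{r(A)\le2k\}}.$$
A non-negative function $w$ on sets of cells is *$\gamma$-flat* if
$$\lambda^{\sigma(D)}\sum_{A\supseteq D}w(A)\le\gamma/N^2\quad\text{for every non-empty }D.\tag{3}$$
Taking $D$ to be a single cell shows that the non-empty sets then have total weight at most $\gamma$. Those meeting a given row have total weight at most $\gamma/N$.

The next lemma is a moment inequality of the type studied in [9]. We prove the form that we need.

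**Lemma 2.** *Let $G$ be an expansion with $c_A=0$ unless $1\le r(A)\le j$, where $j\le2k$. If $w_z$ is $1$-flat for some $z\in[p^{-7},1]$, then*
$$\|G\|_p\le2\max\{\Gamma^{j/2},\ \Gamma^j/N\}.$$

**Proof:** Put $\lambda_0=4pq\le\lambda/2$. For one frame and vectors $a,b_1,\dots,b_q$ in a Euclidean space, let $Z=\sum_cb_c\phi_c$. We claim that
$$\mathbb E|a+Z|^p\le\Big(|a|^2+\lambda_0\sum_c|b_c|^2\Big)^{p/2}+\sum_c(\lambda_0|b_c|)^p.\tag{4}$$
With $b=\max_c|b_c|$, we have $\mathbb EZ=0$, $|Z|\le2qb$ and $\mathbb E|Z|^2\le q\sum_c|b_c|^2$. If $|a|\le2pqb$, then $|a+Z|\le\lambda_0b$, and (4) holds. Otherwise $|Z|\le|a|/p$, and Taylor's formula gives
$$\mathbb E|a+Z|^p\le|a|^p+\tfrac e2p^2|a|^{p-2}\,\mathbb E|Z|^2.$$
By Bernoulli's inequality, this is at most the first term in (4).

Induction on the number of frames now gives, for expansions with vector coefficients,
$$\mathbb E|G|^p\le\sum_D\Big(\lambda_0^{|D|}\sum_{A\supseteq D}\lambda_0^{|A|}|c_A|^2\Big)^{p/2}.\tag{5}$$
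Indeed, apply (4) to the last frame, with $a$ and $b_c$ being expansions in the other frames. The induction hypothesis for the vector $(a,\sqrt{\lambda_0}b_1,\dots,\sqrt{\lambda_0}b_q)$ produces the sets $D$ that avoid the last frame. The hypothesis for $\lambda_0b_c$ produces those that contain $c$.

Since $\lambda/z\le\Gamma$, flatness bounds the bracket in (5) by $\Gamma^j$ for $D=\emptyset$, and by $2^{-|D|}\Gamma^{2j}/N^2$ otherwise. Finally, $\sum_D2^{-p|D|/2}\le(1+2^{-p/2})^{N^2}\le e$. ∎

### B. Hiding a Route

**Lemma 3.** *For each $1\le\ell\le k$, there is an expansion $Q$ on the board of size $N=N_\ell$ such that:*

1. *$c_\emptyset=1$, and $c_A=0$ whenever $1\le r(A)\le\ell$;*
2. *$\|Q-\widetilde Q\|_1\le N^3e^{-p}$ for some probability density $\widetilde Q$ supported on $\mathcal R$;*
3. *$w_{z_\ell}$ is $1$-flat, where $z_\ell=p^{-7+6/\ell}$.*

**Proof:** For property 1 it suffices to show that $\mathbb E[Q\mid\omega_S]=1$ whenever $|S|\le\ell$. Then, for each non-empty such $S$, the terms with row set exactly $S$ sum to zero. Deleting them preserves the function and does not increase any weight.

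For $\ell=1$ each row is one frame. Mark the cells of a random route. The resulting density is $Q=\sum_A\rho(A)\phi_A$. It is supported on $\mathcal R$, and each row is uniform. Property 3 follows from Lemma 1 with $y=1/p$, because $\sigma(A)=0$ when $\rho(A)>0$.

Now let $2\le\ell'\le k$, and let $Q$ be the expansion for $\ell=\lfloor\ell'/2\rfloor$. Put $N=N_\ell$, $L=\Lambda^{\ell'-\ell}$ and $N'=NL=N_{\ell'}$. Since $\Gamma/\Lambda=p^{-11}$,
$$\Gamma^{\ell'/2}\le L/p^2,\qquad\Gamma^{\ell'}\le N'/p^2.\tag{6}$$
Divide the board of size $N'$ into an $L\times L$ array of *tiles* of size $N$, and call a row of tiles a *strip*. Let $f$ be the part of $Q$ with $1\le r(A)\le\ell'$, and put $\eta=p/L$. Make the following random choices.

- Draw a random route $\tau$ on the array of tiles.
- Independently for each strip $g$, draw $u_g$ with density $L(1-u)^{L-1}$ on $[0,1]$. If $u_g>\eta$, call the strip *failed* and reset $u_g=\eta$. Put $t_g=u_g/(1-u_g)\le2\eta$.
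- Assign the factor $Q$ to tile $(g,\tau(g))$, unless strip $g$ has failed. Assign the factor $1-t_gf$ to all remaining tiles of the strip.

Each factor is evaluated on the configuration of its own tile. Let $Q'$ be the product of all factors, averaged over the random choices. The factors $1-t_gf$ serve to cancel the correlations that the route creates.

*Property 1.* Let $|S|\le\ell'\le2\ell+1$. For fixed choices, the conditional expectation given $\omega_S$ factorizes over tiles. In a strip with at most $\ell$ rows of $S$, every factor has conditional expectation $1$. At most one strip $g$ has more rows of $S$. For tile $s$ of that strip, put
$$a_s=\mathbb E[Q\mid\omega_S]=1+\mathbb E[f\mid\omega_S].$$
The tile $\tau(g)$ is uniform, and the strip fails with probability $(1-\eta)^L$. Therefore
$$\mathbb E[Q'\mid\omega_S]=\int_0^\eta\sum_sa_s\prod_{s'\ne s}(1-ua_{s'})\,du+\prod_s(1-\eta a_s)=1,$$
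since the integrand is $-\frac{d}{du}\prod_s(1-ua_s)$.

*Property 2.* Lemma 2 and (6) give $\|t_gf\|_p\le4/p\le1/e$. So $1-t_gf$ has mean $1$, and its negative part has mean at most $\mathbb E|t_gf|^p\le e^{-p}$. It is thus within $2e^{-p}$ in $L^1$ of its normalized positive part.

Replace each factor $1-t_gf$ by that density, and each factor $Q$ by $\widetilde Q$. As the tiles are independent, the product changes in $L^1$ by at most
$$(1+N^3e^{-p})^{L^2}-1\le2L^2N^3e^{-p}.$$
Routes inside the tiles $(g,\tau(g))$ together form a route on the large board. Hence the new product is supported on $\mathcal R$ if no strip fails. Some strip fails with probability at most $Le^{-p}$, and in that case we substitute any density supported on $\mathcal R$. The total error is at most $(2L^2N^3+2L)e^{-p}\le N'^3e^{-p}$.

*Property 3.* Let $w$ and $w'$ be the weights of $Q$ and $Q'$, both at $z=z_{\ell'}$. We have $z_{\ell'}/z_\ell\le p^{-3/\ell}$, and the non-constant terms of $Q$ meet more than $\ell$ rows. Hence $w$ is $p^{-3}$-flat on a tile.

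Let $r(A)\le2k$. Let $T$ be the set of tiles meeting $A$, and let $A_v$ be the part of $A$ in tile $v$. Distinguishing the set $T_0\subseteq T$ of tiles that receive the factor $Q$, we bound the coefficient of $Q'$ by
$$|c'_A|\le\prod_{v\in T}|c_{A_v}|\sum_{T_0}\rho(T_0)(2\eta)^{|T\setminus T_0|}.\tag{7}$$
The sum is over those $T_0$ whose tiles lie in distinct strips and for which $r(A_v)\le\ell'$ for all $v\in T\setminus T_0$.

Each such $T_0$ splits $A$ into a *main piece* $B=\bigcup_{v\in T_0}A_v$, possibly empty, and *side pieces* $A_v$, $v\in T\setminus T_0$. Give these pieces the weights
$$\alpha(B)=\rho(T_0)^2\prod_{v\in T_0}4w(A_v),\qquad\beta(A_v)=16\eta^2w(A_v).$$
Both are $\kappa$-flat on the large board, where $\kappa=16/p\le1/4$. For $\beta$ this is immediate from $\eta=p/L$. For $\alpha$, note that $\sigma$ is additive over distinct strips. Fix a tile $v$ meeting $D$ and sum within each tile. By Lemma 1, the left side of (3) is at most
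$$N^{-2}\sum_{T_0\ni v}(4p^{-3})^{|T_0|}\rho(T_0)^2\le12p^{-3}/N'^2.$$

Now fix a non-empty $D$ and consider sets $A\supseteq D$. List the pieces $B_1,B_2,\dots$ of a splitting in this order:

- one piece meeting $D$, chosen to be the main piece if possible;
- the main piece, if it is not yet listed;
- the other side pieces meeting $D$;
- the side pieces missing $D$.

Ties are broken by a fixed order of the tiles. Let $o_j$ be the number of rows of $B_j$ met by earlier pieces. Then $o_1=0$. Also $o_j\le\ell'$, since either $B_j$ is a side piece or at most one side piece precedes it. Moreover,
$$r(A)=\sum_j\big(r(B_j)-o_j\big),\qquad\sigma(A)=\sum_j\big(\sigma(B_j)+o_j\big),$$
$$\sigma(D)\le\sum_{j:\,B_j\cap D\ne\emptyset}\big(\sigma(D\cap B_j)+o_j\big).$$
The sum in (7) has at most $2^{|T|}$ terms, so the Cauchy–Schwarz inequality gives
$$\lambda^{\sigma(D)}w'(A)\le2^{-|T|}\sum_{T_0}\prod_jV_j.\tag{8}$$
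Here $V_j$ is the weight of $B_j$ multiplied by $\Gamma^{o_j}$ if $B_j$ misses $D$, and by $\lambda^{\sigma(D\cap B_j)}\Gamma^{2o_j}$ otherwise.

We sum (8) over $A$. If $D$ meets $m$ tiles, there are at most $2^m$ ways to decide which of them belong to the main piece, and $2^{-|T|}\le2^{-m}$. It therefore suffices to bound the sum of $\prod_jV_j$ for one fixed decision. This decision determines the intersection of each piece with $D$.

Sum over the pieces from last to first. At each stage the earlier pieces occupy at most $2k\le p$ rows. Flatness and (6) give the following bounds.

- A non-empty piece missing $D$ contributes at most $\kappa+p\Gamma^{\ell'}\kappa/N'\le2\kappa$. The two terms correspond to $o_j=0$ and $o_j>0$. Thus all side pieces missing $D$ together contribute at most $\sum_{j\ge0}(2\kappa)^j\le2$. A main piece missing $D$ contributes at most $1+2\kappa\le2$.
- Each piece meeting $D$, other than the first, contributes at most $\Gamma^{2\ell'}\kappa/N'^2\le1$.
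- The first piece contributes at most $\kappa/N'^2$.

The total is at most $4\kappa/N'^2\le1/N'^2$, so $w'$ is $1$-flat. ∎

### C. Exact Independence

The function $Q$ has the right marginals but may be slightly negative. For bits, almost $k$-wise independent distributions can be corrected to exact ones [10]. Our rows take exponentially many values, so we use duality and truncation.

**Lemma 4.** *On the board of size $N_k$, there is a probability distribution under which any $k$ rows are independent and uniform, and $\mathcal R$ has probability at least $1/2$.*

**Proof:** By linear programming duality, the largest probability of $\mathcal R$ under these marginal constraints is the minimum of $\mathbb Eh$ over all $h\ge\chi_{\mathcal R}$ that are sums of functions of at most $k$ rows. Fix such an $h$, and assume without loss of generality that $\mathbb Eh\le1$. Below, $S$ and $U$ range over sets of at most $k$ rows. There are at most $K=2n^k$ such sets.

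Put $g_U=\mathbb E[h\mid\omega_U]\ge0$ and $h_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}g_U$. Then $h=\sum_Sh_S$ and $\mathbb E|h_S|\le2^k$.

Let $M=n^{10k}$. Call $U$ *bad* if $g_U>M^{|U|}$, and call $S$ *good* if none of its subsets is bad. The empty set is never bad, and every other set is bad with probability at most $1/M$. Define
$$\widehat h=\sum_Sh_S\chi_{\{S\text{ good}\}},\qquad\zeta=\sum_S\sum_{U\not\subseteq S}\zeta_{S,U},\qquad\zeta_{S,U}=|h_S|\chi_{\{S\text{ good},\ U\text{ bad}\}}.$$
Then $|\widehat h-h\chi_{\{\text{no set is bad}\}}|\le\zeta$. Consequently $\mathbb E\widehat h\le\mathbb Eh+\mathbb E\zeta$, and
$$\Phi:=\widehat h+\zeta+\sum_U\chi_{\{U\text{ bad}\}}\ge\chi_{\mathcal R}.$$

If $S$ is good and $U\not\subseteq S$, Markov's inequality gives
$$\mathbb P(U\text{ bad}\mid\omega_S)\le g_{U\cap S}/M^{|U|}\le1/M.$$
Thus $\mathbb E\zeta_{S,U}\le2^k/M$. Also, $|h_S|\le(2M)^k$ when $S$ is good. Since $p\ge2k+2$, these two bounds imply $\|\zeta_{S,U}\|_{p/(p-1)}\le2^kM^{-1/2}$.

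Take $Q$ and $\widetilde Q$ from Lemma 3 with $\ell=k$. Lemma 2 gives $\|\mathbb E[Q\mid\omega_{S\cup U}]\|_p\le1+2\Gamma^{2k}\le3n^2$. By Hölder's inequality,
$$\mathbb E\zeta+\mathbb E[Q\zeta]\le4n^2K^22^kM^{-1/2}\le32/n.$$
Every term of $\Phi-\zeta$ depends on at most $k$ rows, so multiplying it by $Q$ does not change its mean. Hence
$$1\le\mathbb E[\widetilde Q\Phi]\le\mathbb Eh+\frac{32}n+\frac KM+n^3e^{-p}\|\Phi\|_\infty.$$
Here $\|\Phi\|_\infty\le3K^2(2M)^k=2^{O(\log^3n)}$, while $p\ge\log^4n$. So $\mathbb Eh\ge1/2$ for large $n$. ∎

### D. Multi-Hop Network

To transfer Lemma 4 to continuous time, cut time after a given instant into *periods* of length $b$. Call the last $b_0$ time units of a period its *active part*. Let $J\le q$ be powers of two. Cut each active part into $q/J$ equal half-open *slots*, numbered consecutively from $0$ across all periods. A frame of $q$ slots then occupies $J$ periods.

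**Lemma 5.** *For regular $F$, there are $b>b_0>0$ and $\theta\in(0,1)$, depending only on $F$, with the following property. Using one link and auxiliary randomness, each frame can be given a marked slot and a label, valid or invalid, such that:*

- *the (mark, label) pairs are i.i.d., and each mark is uniform in its frame;*
- *a frame is invalid with probability $(1-\theta)^J$;*
- *the marked slot of a valid frame contains an update.*

**Proof:** We use Stone's decomposition [11]: if $F$ has an absolutely continuous component and finite mean $\mu$, its renewal measure is the sum of a finite measure and a measure whose density tends to $1/\mu$.

Choose $0<b_0<b_1$ with $c=\mathbb P(b_0<Y\le b_1)>0$. Then there is $x_0$ such that, for all $x\ge x_0$, the law of the wait from time $x$ to the next update dominates $c/(2\mu)$ times Lebesgue measure on $(0,b_0]$. Put $b=2R+x_0+b_0$ and $\theta=cb_0/(4\mu)$.

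Condition on the past at the start of a period. With probability at least $1/2$, the process renews within time $2R$. Therefore the conditional law of the first update in the active part dominates $\theta$ times the uniform law on that part. Accept this update with probability equal to the density of the latter measure with respect to the former. Whatever the past, the period then has an accepted update with probability $\theta$, at a uniform position. The outcomes of the periods are thus i.i.d.

In each frame, mark the slot of a uniformly chosen accepted update. If there is none, mark a uniform slot and call the frame invalid. The mark is uniform by symmetry. ∎

**Proof of Theorem 3:** Let $J\ge2$ be the least power of two with $(1-\theta)^J\le1/(4n^2)$, so that $J=O(\log n)$. If $n$ is bounded or $q<J$, then $n^{1/k}=O(\log^{81}n)$. Independent links then suffice, since by (2) they give $\mathbb E[X_n(t)]\le4Rn$.

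Otherwise, put $N=N_k$. We first construct $N$ links, indexed by the rows $0,\dots,N-1$. Let $\delta=bJ/q$. Any dyadic block of $2^h$ slots lies in a half-open time interval of length $2^h\delta$. Start the periods of row $i$ at time $s_i$, where
$$s_0=0,\qquad s_{i+1}=s_i+\delta\,d(i,i+1).$$
Then $s_{N-1}=\delta N\log N$.

Place i.i.d. boards from Lemma 4 side by side, so that board $m\ge0$ covers slots $mN,\dots,(m+1)N-1$. Given all marks, draw the links independently. Each link is drawn together with its labels, from their conditional law in Lemma 5 given the marks of its own row. Every link is then a renewal process with law $F$, and any $k$ links are independent.

Call a board *successful* if it lies in $\mathcal R$ and all its frames are valid. Boards are successful independently, each with probability at least $1/4$.

Suppose that board $m$ is successful, with route $\tau$. Then link $i$ has an update $T_i$ in its slot $mN+\tau(i)$, and
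$$|(T_{i+1}-s_{i+1})-(T_i-s_i)|<\delta\,d(\tau(i),\tau(i+1))\le s_{i+1}-s_i.$$
It follows that
$$mN\delta\le T_0<T_1<\dots<T_{N-1}\le(m+1+\log N)N\delta.$$
So from time $(m+1+\log N)N\delta$ on, every node holds a packet generated no earlier than $mN\delta$.

The last board completed by time $t$ started at most $(2+\log N)N\delta$ before $t$. Counting back from it, the expected number of consecutive unsuccessful boards is at most $3$. Using $X_j(t)\le t$ when no completed board is successful, we obtain
$$\sup_t\mathbb E[X_j(t)]\le N\delta(\log N+5),\qquad j\le N.\tag{9}$$

Finally, concatenate $\lceil n/N\rceil\le2n/N$ independent copies of this system, truncating the last. The links remain $k$-wise independent. In (1), each copy is evaluated at a time determined by the downstream copies, which are independent of it. So (9) applies to each copy, and
$$\sup_t\mathbb E[X_n(t)]\le2n\delta(\log n+5).$$
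Since $\delta\le2bJp^{20}n^{-1/k}=O(n^{-1/k}\log^{81}n)$, the theorem follows. ∎

For $1\le k\le\log n/(83\log\log n)$, Theorem 3 gives an age of $O(n/\log n)$, whereas the additive formula predicts $n\bar a$. For $k/\log n\to\infty$, Theorem 2 gives $(1+o(1))n\bar a$. We leave open where in between the transition occurs.

## V. Numerical Results

Theorem 3 is an asymptotic statement. To illustrate the effect at moderate sizes, we evaluate an explicit schedule that satisfies only the weaker hypothesis of Theorem 1. The numbers below are computed from bounds and are not simulations.

Let links $1,\dots,k$ be independent two-sided Poisson processes of unit rate, and let link $i+k$ be link $i$ delayed by $\Delta$. Restrict all links to positive times. Every $k$ consecutive links are then independent.

In each interval $(j\Delta,(j+1)\Delta]$, the first $k$ links fire in order with probability at least $e^{-\Delta}\Delta^k/k!$, independently over $j$. When they do, each later block repeats the pattern one interval after the preceding block. The argument for (9) gives
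$$\sup_t\mathbb E[X_n(t)]\le\Delta\lceil n/k\rceil+k!\,e^{\Delta}\Delta^{1-k}.\tag{10}$$
Taking $\Delta=n^{-1/k}$ shows that, for Poisson links and fixed $k$, Theorem 1 is tight up to a constant under its own hypothesis. The table lists the bounds for $n=10^6$.

| $k$ | lower bound (Theorem 1) | $\Delta$ | upper bound (10) | additive formula |
|---|---|---|---|---|
| 2 | 71 | 0.002 | 2,003 | 1,000,000 |
| 3 | 714 | 0.03 | 16,870 | 1,000,000 |
| 4 | 2,258 | 0.125 | 45,175 | 1,000,000 |

In this schedule, comparing links $i$ and $i+k$ reveals the coordination. Theorem 3 attains the same exponent with coordination that no set of $k$ links can reveal.
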